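# The Number of Dampers Needed for Robust Stability of a Quadratic Matrix Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the matrix polynomial $\lambda^2M+\lambda C+K$ with real symmetric positive definite $M$ and $K$, we study the largest $\epsilon$ for which the $\epsilon$-pseudospectral abscissa can be made negative by a positive semidefinite $C$ of prescribed rank. The matrix $C$ is the entire damping, and its range may be chosen freely. An explicit number $\Gamma_r$ is formed from the undamped frequencies. For $M=I$, it is shown that no damping of rank $r$ succeeds if $\epsilon>c_2/\Gamma_r$, whereas some damping of rank at most $2r$ succeeds if $\epsilon<c_1/\Gamma_r$. The constants are absolute, and the frequencies and perturbation weights are arbitrary. For general $M$, the two bounds are multiplied by the extreme eigenvalues of $M$. Besides clustering of frequencies, the formula detects a nonlocal obstruction at the edges of spectral gaps. It is also shown that, when the positions of the dampers are prescribed, deciding whether the viscosities can make the pseudospectral abscissa negative is strongly NP-hard.

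## 1. Introduction

We study how many dampers are needed to move the $\epsilon$-pseudospectrum of a vibrational system into the open left half-plane. The question comes from the work of Mehrmann and Mengi [9], who minimize the $\epsilon$-pseudospectral abscissa numerically over the viscosities of a few given dampers. In one of their examples the minimum is positive with one damper and negative with two. Such a computation leaves open whether a failure is due to the choice of dampers or to their number.

The matrix polynomial of the system is
$$
P(\lambda)=\lambda^2M+\lambda C+K ,
$$
where $M,K\in\mathbb R^{n\times n}$ are symmetric positive definite and $C\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. A *damper* is a term $gg^T$ with $g\in\mathbb R^n$, so $r$ dampers give a matrix $C$ of rank at most $r$. There is no additional internal damping. The *undamped frequencies* $0<\omega_1\le\dots\le\omega_n$ are the positive roots of $\det(K-\omega^2M)$.

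Fix nonnegative weights $w=(w_M,w_C,w_K)\neq0$. As in [9], the $\epsilon$-pseudospectrum and its abscissa are
$$
\Lambda_\epsilon(P)=\{z\in\mathbb C:\sigma_{\min}(P(z))\le\epsilon\,p_w(|z|)\},\qquad
\alpha_\epsilon(P)=\sup\{\operatorname{Re}z: z\in\Lambda_\epsilon(P)\},
$$
with $p_w(t)=(w_M^2t^4+w_C^2t^2+w_K^2)^{1/2}$. The system is *robustly stable* if $\alpha_\epsilon(P)<0$. By Lemma 2.1, the threshold value of $\epsilon$ for this property is the stability radius $\beta(C)$ below. Our object is its optimal value $\beta_r$:
$$
\beta(C):=\inf_{\omega>0}\frac{\sigma_{\min}(P(\mathrm i\omega))}{p_w(\omega)},\qquad
\beta_r:=\sup\{\beta(C): C\succeq0,\ \operatorname{rank}C\le r\}.
$$

To state the result, put $\rho(\omega):=w_M\omega+w_C+w_K/\omega$. For a sequence $\tau$ of numbers $0<\tau_1\le\dots\le\tau_m$, set $\tau_0=0$ and $\tau_{m+1}=\infty$. Let
$$
D_i:=\max\{\tau_i-\tau_{i-1},\ \tau_{i+1}-\tau_i\}
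$$
be the longer of the two gaps next to $\tau_i$, and define
$$
S_i:=\sum_{\substack{1\le j\le m,\ j\ne i\\ |\tau_j-\tau_i|\le D_i}}\frac{\rho(\tau_j)}{|\tau_j-\tau_i|},\qquad
\Gamma(\tau):=\max\Big\{w_M,\ \frac{w_K}{\tau_1^2},\ S_1,\dots,S_m\Big\}.
$$
For $1\le r\le n$, split the frequencies into the $r$ *classes* $(\omega_j,\omega_{j+r},\omega_{j+2r},\dots)$, $j=1,\dots,r$. Let $\Gamma_r$ be the largest value of $\Gamma$ on these classes. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.1 (Optimal Stability Radius).** *There are absolute constants $c_1,c_2>0$ such that, for all $M,K,w$ as above and $1\le r\le n$,*
$$
\beta_r\le \frac{c_2\,\lambda_{\max}(M)}{\Gamma_r}\qquad\text{and}\qquad \beta_{2r}\ge\frac{c_1\,\lambda_{\min}(M)}{\Gamma_r}.
$$

The bounds match, apart from the constants and the doubling of the rank, when perturbations are measured in mass-normalized coordinates, that is, when $M=I$. The following consequence is immediate.

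**Corollary 1.2 (Number of Dampers).** *Let $M=I$. Let $r(\epsilon)$ be the least rank of a matrix $C\succeq0$ with $\alpha_\epsilon(P)<0$, and let $R(\epsilon):=\min\{r:\epsilon\Gamma_r\le1\}$, where $\min\emptyset=\infty$. Then*
$$
R(\epsilon/c_2)\le r(\epsilon)\le 2R(2\epsilon/c_1).
$$

The nearest-neighbor terms in $S_i$ express the familiar fact that $r$ dampers cannot handle $r+1$ nearly equal frequencies. The other terms matter at the edge of a long gap. For example, if $M=I$, $w=(0,1,0)$ and $\omega_j=j$, the frequencies are uniformly separated, yet a fixed $\epsilon$ requires a number of dampers of order $\log n$. The doubling of the rank in Theorem 1.1 cannot be dropped when $r=1$.

Earlier explicit results on optimal damping mostly concern other criteria. Freitas and Lancaster [7] study the optimal spectral abscissa, and Cox, Nakić, Rittmann and Veselić [4] a Lyapunov criterion, both without a rank constraint. Damper positions have been analyzed for a string model [11] and optimized numerically; see, e.g., [12]. The pseudospectral abscissa is minimized numerically in [2, 9]. We know of no earlier estimate of $\beta_r$ from both sides for arbitrary frequencies.

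Two earlier results are closest to our arguments. Veselić [13] showed that one damper can realize any stable spectrum if the undamped frequencies may be chosen as well, and we use his construction. Baranov observed that an arithmetic cluster next to a long gap prevents a meromorphic inner function with that level set from having a bounded derivative. Rupam [10] presents and extends his example and gives sufficient conditions for boundedness. This is a scalar counterpart of our gap obstruction, which is also related in spirit to the Bode–Fano limits [6]. Here we obtain a quantitative form for every rank and every spectrum, together with a converse at twice the rank.

The freedom to choose the dampers is essential. For dampers at prescribed positions, which is the setting of [9], we prove that the problem is NP-hard even to approximate when the number of dampers is part of the input (Theorem 6.1). Hardness is known for output feedback stabilization [1, 3]. Our instances are passive mass-spring-damper networks.

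**Outline.** Section 2 collects basic estimates. The upper bound of Theorem 1.1 is proved in Section 3, and the damping that gives the lower bound is constructed in Section 4. Section 5 applies the theorem to three families of systems. Section 6 treats prescribed positions, and Section 7 lists what remains open.

## 2. Basic estimates

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Norms are 2-norms unless indicated otherwise. The function $\rho$ satisfies
$$
p_w(\omega)\le\omega\rho(\omega)\le\sqrt3\,p_w(\omega),\qquad
\rho(s)\le\max\{s/t,\,t/s\}\,\rho(t),\qquad
|\rho'(\omega)|\le\max\{w_M,\,w_K/\omega^2\}. \tag{2.1}
$$
The first lemma is standard.

**Lemma 2.1 (Stability Radius).** *If $\beta(C)>0$, then all eigenvalues of $P$ have negative real part, and $\sigma_{\min}(P(z))\ge\beta(C)p_w(|z|)$ for $\operatorname{Re}z\ge0$. Moreover, $\alpha_\epsilon(P)<0$ if $0<\epsilon<\beta(C)$, and $\alpha_\epsilon(P)\ge0$ if $\epsilon>\beta(C)$.*

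*Proof.* For $\operatorname{Re}z>0$, the Hermitian part of $P(z)/z$ is positive definite. If $\beta(C)>0$, there are no eigenvalues on the imaginary axis either. The function
$$
F(z)=(w_Mz^2,\ w_Cz,\ w_K)^T\otimes P(z)^{-1}
$$
is then analytic on the closed right half-plane and at $\infty$. Its norm is $p_w(|z|)/\sigma_{\min}(P(z))$, and by the maximum principle this is at most $1/\beta(C)$ there. For $\epsilon<\beta(C)$, it follows that $\Lambda_\epsilon(P)$ is a compact subset of the open left half-plane. For $\epsilon>\beta(C)$, the set $\Lambda_\epsilon(P)$ meets the imaginary axis. ∎

Choose a real $V$ with $V^TMV=I$ and $V^TKV=\operatorname{diag}(\omega_j^2)$. This congruence preserves the rank and semidefiniteness of $C$, and
$$
\lambda_{\min}(M)\,\sigma_{\min}(V^TP(z)V)\le\sigma_{\min}(P(z))\le\lambda_{\max}(M)\,\sigma_{\min}(V^TP(z)V).
$$
Hence it suffices to prove Theorem 1.1 for $M=I$ and $K=\operatorname{diag}(\omega_j^2)$. We assume this in Sections 3 and 4.

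**Lemma 2.2 (Comparison with an Integral).** *Suppose that $\rho(\tau_j)\le A|\tau_j-\tau_i|$ for all distinct $i,j\in\{1,\dots,m\}$. Let $f\ge0$ be monotone on an interval $J$, with $\rho(\tau_j)f(\tau_j)\le A$ whenever $\tau_j\in J$. Then*
$$
\sum_{\tau_j\in J}\rho(\tau_j)f(\tau_j)\le A\Big(1+\int_Jf\Big).
$$

*Proof.* If $f$ is nonincreasing, every term but the first is at most $A\int_{\tau_{j-1}}^{\tau_j}f$. The other case is symmetric. ∎

## 3. Limits of damping of rank $r$

In this section, $\operatorname{rank}C\le r$ and $\epsilon_0:=\beta(C)/\sqrt3>0$.

### 3.1. Location and counting of the eigenvalues

For $z\ne0$ with $\operatorname{Re}z\ge0$, let $Y=Y(z):=zP(z)^{-1}=(zI+C+K/z)^{-1}$. Since $Y^{-1}+Y^{-*}\succeq2C$, we have $Y+Y^*\succeq2YCY^*$. Together with Lemma 2.1 and (2.1), this gives
$$
\|Y(z)C^{1/2}\|^2\le\|Y(z)\|\le\frac1{\epsilon_0\,\rho(|z|)}. \tag{3.1}
$$

**Lemma 3.1 (Separation).** *We have $\epsilon_0w_M\le1$ and $\epsilon_0w_K\le\omega_1^2$. Every class $\tau$ satisfies $\rho(\tau_j)\le A|\tau_j-\tau_i|$ for $i\ne j$, where $A:=3/\epsilon_0$.*

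*Proof.* The first two claims follow from $\sigma_{\min}(P(\mathrm i\omega))\ge\epsilon_0\omega\rho(\omega)$ on letting $\omega\to\infty$ and $\omega\to0$. By (2.1), $\epsilon_0\rho$ is therefore 1-Lipschitz on $[\omega_1,\infty)$.

Let $s=\omega_j$ and $t=\omega_{j+r}$. The span of $e_j,\dots,e_{j+r}$ contains a unit vector $x$ with $Cx=0$. Then
$$
\epsilon_0t\rho(t)\le\|P(\mathrm it)x\|\le t^2-s^2 .
$$
Hence $\epsilon_0\rho(t)\le2(t-s)$, and the Lipschitz bound gives $\epsilon_0\rho(s)\le3(t-s)$. ∎

**Lemma 3.2 (Distance from the Axis).** *Every eigenvalue $\lambda=-\delta+\mathrm iy$ of $P$ satisfies $\delta\ge\min\{|\lambda|,\ \epsilon_0\rho(|\lambda|)/8\}$.*

*Proof.* This is clear for real $\lambda$. Otherwise, let $x$ be a unit eigenvector. The equation $x^*P(\lambda)x=0$ is a quadratic equation for $\lambda$ with real coefficients, so $x^*Cx=2\delta$. Since $(\lambda I+C+K/\lambda)x=0$, we have $Y(-\lambda)^{-1}x=2Cx$. By (3.1),
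$$
1=\|2Y(-\lambda)Cx\|^2\le4\,\|Y(-\lambda)C^{1/2}\|^2\,x^*Cx\le\frac{8\delta}{\epsilon_0\rho(|\lambda|)}.\qquad∎
$$

Let $\varphi(\omega)$ be the continuous argument of $\det P(\mathrm i\omega)$ with $\varphi(0)=0$. In terms of the Poisson kernel $k_\delta(x):=\delta/(\delta^2+x^2)$,
$$
\varphi'(\omega)=\sum_{\lambda=-\delta+\mathrm iy}k_\delta(\omega-y), \tag{3.2}
$$
where the sum runs over the eigenvalues with multiplicity. The next lemma is a version of the classical rank bound for the spectral shift function.

**Lemma 3.3 (Phase and Counting).** *For every bounded interval $Q\subset(0,\infty)$,*
$$
\Big|\int_Q\varphi'-\pi\,\#\{j:\omega_j\in Q\}\Big|\le\pi r .
$$

*Proof.* Write $C=GG^T$ with $G\in\mathbb R^{n\times r}$. On the closed right half-plane without the points $\pm\mathrm i\omega_j$,
$$
\det P(z)=\det(I_r+Z(z))\prod_j(z^2+\omega_j^2),\qquad Z(z):=G^T\operatorname{diag}\Big(\frac z{z^2+\omega_j^2}\Big)G .
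$$
The Hermitian part of $Z(z)$ is positive semidefinite, so the eigenvalues of $I_r+Z(z)$ have real part at least 1. The sum of their principal arguments is a continuous argument of $\det(I_r+Z)$. It vanishes at $0$ and has modulus at most $\pi r/2$.

The continuous argument of the product that vanishes at $0$ equals $\pi\#\{j:\omega_j<\omega\}$ at $z=\mathrm i\omega$. Thus
$$
|\varphi(\omega)-\pi\#\{j:\omega_j<\omega\}|\le\pi r/2
$$
for every $\omega>0$ that is not a frequency. Taking one-sided limits at the ends of $Q$ proves the claim. ∎

### 3.2. The upper bound

By Lemma 3.2, eigenvalues near a gap contribute a definite amount to the growth of $\varphi$ across the gap. By Lemma 3.3, that growth is at most $2\pi r$. We now compare the two.

*Proof of the upper bound in Theorem 1.1.* By Lemma 3.1, it suffices to show that $S_i\lesssim A$ for every class $\tau$ and every $i$. Put $t=\tau_i$. Let $\mathcal I$ be an open gap of the class that is adjacent to $t$ and has length $D_i$. It contains at most $r-1$ of the frequencies $\omega_j$. Let $L:=\min\{D_i,t/2\}$.

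*Distant terms.* The sum $S_i$ has at most one term on the side of $\mathcal I$, and this term is at most $A$. On the opposite side, terms at a distance greater than $L$ from $t$ occur only if $L=t/2$. Their distances then lie in $(t/2,t]$, because either the terms are to the left of $t$, or $\mathcal I\subset(0,t)$. By Lemma 2.2 with $f(\sigma)=1/|\sigma-t|$, they add up to at most $2A$.

Let $d_1<\dots<d_l\le L$ be the distances of the remaining terms, and put $a:=\rho(t)/A$. By (2.1),
$$
S_i\le3A+2A\sum_{j=1}^l\frac a{d_j}. \tag{3.3}
$$
We may assume that $l\ge1$. Then $a\le d_1\le t/2$ by Lemma 3.1.

*A test function.* Let $J\subset\mathcal I$ be the open interval of length $L$ with endpoint $t$, and let $W:=[t/2,3t/2]\supset J$. Define
$$
u(\sigma):=\int_Jk_a(\sigma-\omega)\,d\omega\quad(\sigma\in W),\qquad u(\sigma):=0\quad(\sigma\notin W).
$$
Then $0\le u<\pi$, $\int u\le\pi L$, and the sets $\{u>s\}$ are intervals.

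Consider the member of the class at distance $d_j$, together with the next $r-1$ frequencies in the direction of $t$. At each of these $r$ frequencies,
$$
u\ge\int_{d_j}^{2d_j}k_a(x)\,dx\ge\int_{d_j}^{2d_j}\frac a{2x^2}\,dx=\frac a{4d_j}.
$$
The groups have disjoint index sets. Applying Lemma 3.3 to $\{u>s\}$ and integrating over $0<s<\pi$, we get
$$
\frac{\pi r}4\sum_{j=1}^l\frac a{d_j}\le\pi\sum_{j=1}^nu(\omega_j)\le\int u\varphi'+\pi^2r. \tag{3.4}
$$

*Comparison with the phase in the gap.* We claim that every eigenvalue $\lambda=-\delta+\mathrm iy$ satisfies
$$
\int u(\sigma)k_\delta(\sigma-y)\,d\sigma\le25\pi\int_Jk_\delta(\omega-y)\,d\omega. \tag{3.5}
$$
If $t/4\le|\lambda|\le4t$, then Lemma 3.2 and (2.1) give $\delta\ge\min\{t/4,\,3a/32\}\ge a/11$. Hence
$$
k_a*k_\delta=\pi k_{a+\delta}\le\pi(1+a/\delta)k_\delta\le12\pi k_\delta,
$$
and (3.5) follows by Fubini's theorem. For all other $\lambda$, we have $|\mathrm i\sigma-\lambda|\ge t/4$ on $W$. Since $W$ has length $t$, the function $k_\delta(\sigma-y)=\delta/|\mathrm i\sigma-\lambda|^2$ varies on $W$ by a factor of at most 25. Then (3.5) follows from $\int u\le\pi L$.

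Summing (3.5) over the eigenvalues, and using (3.2) and Lemma 3.3, gives
$$
\int u\varphi'\le25\pi\int_J\varphi'\le50\pi^2r .
$$
By (3.4), $\sum_ja/d_j\le204\pi$. Now (3.3) yields $S_i\lesssim A$. ∎

**Remark 3.4.** For $w=(0,1,0)$, the bound on $\beta_r$ also limits the value of the abscissa. Suppose that $\alpha_\epsilon(P)=-a<0$. Then $\|Y(z)\|\le1/\epsilon$ for $\operatorname{Re}z>-a$, and $\|Y(z)\|\le1/x$ on the line $\operatorname{Re}z=x>0$. The three-lines theorem gives $\beta(C)^{a+x}\ge\epsilon^xx^a$. Taking $x=3\beta(C)$, we obtain
$$
\alpha_\epsilon(P)\ge-3\beta(C)\log\frac{\beta(C)}\epsilon\ge-3\beta_r\log\frac{\beta_r}\epsilon .
$$

## 4. Construction of a damping matrix of rank $2r$

We assign two dampers to each class. First we design a system with one damper and one degree of freedom fewer than the class, by prescribing its eigenvalues. We arrange that its undamped frequencies interlace those of the class. The second damper has a large viscosity and acts as a constraint that reduces the class to the designed system.

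Fix a class $\tau$ and a real number $\Gamma>0$ with $\Gamma\ge\Gamma(\tau)$. Put $\ell:=\rho/\Gamma$, $T:=\operatorname{diag}(\tau_i^2)$ and $\eta:=1/200$. The terms of the neighbors of $\tau_i$ always occur in $S_i$. This and (2.1) show that
$$
\ell(\tau_j)\le|\tau_j-\tau_i|\quad(1\le i\ne j\le m),\qquad \ell\text{ is 1-Lipschitz on }[\tau_1,\infty). \tag{4.1}
$$
Let $s_j:=\tau_j+\ell(\tau_j)/2$ for $j<m$, and
$$
X:=\{\tau_1<s_1<\tau_2<\dots<s_{m-1}<\tau_m\}.
$$
By (4.1), $\ell(s_j)\le\frac32\ell(\tau_j)$ and $\tau_{j+1}-s_j\ge\frac12(\tau_{j+1}-\tau_j)$. Consequently,
$$
\ell(x)\le3|x-x'|\qquad\text{for distinct }x,x'\in X. \tag{4.2}
$$
Finally, let
$$
h(\omega,x):=\arctan\frac{\eta\,\ell(x)\,\omega}{x^2-\omega^2},\qquad h(x,x):=0,\qquad h(\infty,x):=0 .
$$

**Algorithm 1** (Two dampers for a class of length $m\ge2$).

1. **Balance the Phase.** Find $\mu\in\mathbb R^{m-1}$ such that $\mu_i+b_{i+1}-b_i=1$ for $i=1,\dots,m-1$, where $b_i:=\pi^{-1}\sum_j\mu_jh(\tau_i,s_j)$.
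2. **Round.** For $i=1,\dots,m$, let $N_i$ be a multiple of $\frac12$ nearest to $F_i:=i-1-b_i$. Set
$$X_0:=\{\tau_i:N_i\notin\mathbb Z\}\cup\{s_i:\lfloor N_{i+1}\rfloor>\lceil N_i\rceil\}.$$
3. **Form the Reduced System.** Let $q(z):=\prod_{x\in X_0}(z^2+\eta\ell(x)z+x^2)$, and let $\psi(\omega)$ be the continuous argument of $q(\mathrm i\omega)$ with $\psi(0)=0$. For $j=1,\dots,m-1$, solve $\psi(\theta_j)=\pi(j-\frac12)$ and set $g_j:=(2/\psi'(\theta_j))^{1/2}$.
4. **Embed.** Define $v\in\mathbb R^m$ by
$$v_i^2:=\prod_{j=1}^{m-1}(\theta_j^2-\tau_i^2)\Big/\prod_{j\ne i}(\tau_j^2-\tau_i^2).$$
Let the columns of $U$ be the vectors $(T-\theta_j^2I)^{-1}v$, normalized to unit length.
5. **Return** $C_\nu:=Ugg^TU^T+\nu vv^T$, with $\nu$ sufficiently large.

The proofs below also show that each step is well defined.

### 4.1. Interlacing properties

**Lemma 4.1 (Variation of the Phase).** *The following assertions hold.*

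1. *For $1\le i\le m$, the sequence $(h(\tau_i,x))_{x\in X}$, taken in increasing order of $x$ and with a zero appended, has total variation at most $15\eta$.*
2. *For $0\le i\le m$, we have $\sum_{j=1}^{m-1}|h(\tau_{i+1},s_j)-h(\tau_i,s_j)|\le48\eta$.*

*Proof.* 1. By (4.2), $|h(\tau_i,x)|\le3\eta$ for all $x\in X$. Put $t=\tau_i$. On $(t,\infty)$, the function $\ell(x)/(x^2-t^2)$ is decreasing. On $(0,t)$, the function $\ell(x)/(t^2-x^2)$ is convex, since it is a nonnegative combination of $x/(t^2-x^2)$, $1/(t^2-x^2)$ and $1/x$.

The sequence therefore splits into at most five monotone runs: two to the left of $t$, the step to $h(t,t)=0$, the step away from it, and one to the right of $t$. No run changes sign, so each has variation at most $3\eta$.

2\. We first show that
$$
\sum_{\substack{1\le j\le m\\ j\ne i,\,i+1}}\ell(\tau_j)\int_{\tau_i}^{\tau_{i+1}}\frac{d\omega}{(\omega-\tau_j)^2}\le6. \tag{4.3}
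$$
Let $\Delta=\tau_{i+1}-\tau_i$. If $\tau_j$ is at distance $d$ from the gap, the integral is at most $\min\{1/d,\Delta/d^2\}$. Consider one side of the gap. The terms with $d\le\Delta$ add up to at most $S_i/\Gamma$ or $S_{i+1}/\Gamma$, hence to at most 1. The terms with $d>\Delta$ add up to at most 2, by Lemma 2.2 with $A=\Gamma$ and $f=\Delta/d^2$. This proves (4.3).

For $j\ne i,i+1$ and $\omega\in(\tau_i,\tau_{i+1})$, (4.1) gives $|\omega-s_j|\ge\frac12|\omega-\tau_j|$. Therefore
$$
|\partial_\omega h(\omega,s_j)|\le\eta\ell(s_j)\frac{s_j^2+\omega^2}{(s_j^2-\omega^2)^2}\le\frac{\eta\ell(s_j)}{(\omega-s_j)^2}\le\frac{6\eta\ell(\tau_j)}{(\omega-\tau_j)^2}.
$$
By (4.3), these $j$ contribute at most $36\eta$. Each of $j=i,i+1$ contributes at most $6\eta$. ∎

**Theorem 4.2 (Interlacing).** *The set $X_0$ has $m-1$ elements and does not contain $\tau_1$. Moreover,*
$$
\tau_1<\theta_1<\tau_2<\dots<\theta_{m-1}<\tau_m .
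$$

*Proof.* The formula for $b_i$ also makes sense for $i=0$ and $i=m+1$, where it gives $b_0=b_{m+1}=0$. By part 2 of Lemma 4.1,
$$
|b_{i+1}-b_i|\le16\eta\|\mu\|_\infty=0.08\,\|\mu\|_\infty\qquad(0\le i\le m).
$$
The linear system in step 1 thus has a unique solution, and $\|\mu\|_\infty\le1/0.92$. Hence $|b_{i+1}-b_i|<0.1$, so that
$$
|F_1|<0.1,\qquad|F_m-(m-1)|<0.1,\qquad F_{i+1}-F_i=\mu_i\in(0.9,1.1).
$$
Since $|N_i-F_i|\le\frac14$, we get $N_1=0$, $N_m=m-1$ and $0<N_{i+1}-N_i<2$. The integer $\lfloor N_{i+1}\rfloor-\lceil N_i\rceil$ is therefore 0 or 1. By induction, $X_0$ has $\lfloor N_i\rfloor$ elements less than $\tau_i$, and $\lceil N_i\rceil$ elements less than or equal to $\tau_i$. This proves the first assertion.

At $z=\mathrm i\omega$, the factor of $q$ belonging to $x$ has argument $h(\omega,x)$ if $\omega<x$, argument $\pi/2$ if $\omega=x$, and argument $\pi+h(\omega,x)$ if $\omega>x$. Thus $\psi(\tau_i)=\pi N_i+\sum_{x\in X_0}h(\tau_i,x)$. Using $i-1=F_i+b_i$, we find
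$$
\frac{\psi(\tau_i)}\pi-(i-1)=N_i-F_i+\frac1\pi\sum_{x\in X}e(x)h(\tau_i,x),
$$
where $e(\tau_j):=1_{X_0}(\tau_j)$ and $e(s_j):=1_{X_0}(s_j)-\mu_j$.

The partial sums of $e$ along $X$ are $\lceil N_j\rceil-F_j+F_1$ and $\lfloor N_{j+1}\rfloor-F_{j+1}+F_1$. They have modulus less than 1. Summation by parts and part 1 of Lemma 4.1 give
$$
\Big|\frac{\psi(\tau_i)}\pi-(i-1)\Big|\le\frac14+5\eta<\frac12 .
$$
Hence $\psi(\tau_j)<\pi(j-\frac12)<\psi(\tau_{j+1})$. The zeros of $q$ lie in the open left half-plane, so $\psi'>0$, and the interlacing follows. ∎

### 4.2. Robust stability of the reduced system

Let $\Theta:=\operatorname{diag}(\theta_j)$ and $\widetilde P(z):=z^2I+zgg^T+\Theta^2$.

**Theorem 4.3.** *There is an absolute constant $c_1\in(0,1]$ such that*
$$
\sigma_{\min}(\widetilde P(\mathrm i\omega))\ge c_1\,p_w(\omega)/\Gamma\qquad\text{for all }\omega>0 .
$$

*Proof.* We first check, following [13], that $\det\widetilde P=q$. Let $q_e$ and $q_o$ be the even and odd parts of $q$. The polynomial $q_e$ is monic of degree $2m-2$ and vanishes at $\pm\mathrm i\theta_j$, so $q_e(z)=\prod_j(z^2+\theta_j^2)$. Since $q_o(\mathrm i\omega)/q_e(\mathrm i\omega)=\mathrm i\tan\psi(\omega)$, a comparison of residues gives
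$$
\frac{q_o(z)}{q_e(z)}=\sum_j\frac{g_j^2z}{z^2+\theta_j^2}.
$$
Hence $\det\widetilde P=q_e\,(1+q_o/q_e)=q$.

Fix $\omega>0$, and put
$$
\mathcal A:=\begin{bmatrix}0&\Theta\\-\Theta&-gg^T\end{bmatrix},\qquad \mathcal R:=(\mathrm i\omega I-\mathcal A)^{-1}.
$$
The eigenvalues of $\mathcal A$ are the zeros $\lambda$ of $q$, and the lower right block of $\mathcal R$ is $\mathrm i\omega\widetilde P(\mathrm i\omega)^{-1}$. Since $\mathcal A+\mathcal A^T\preceq0$, we have $\mathcal R+\mathcal R^*\succeq0$. In a Schur form of $\mathcal R$, the entries above the diagonal therefore satisfy $|\mathcal R_{ij}|^2\le4\operatorname{Re}\mathcal R_{ii}\operatorname{Re}\mathcal R_{jj}$. Bounding the strictly triangular part by its Frobenius norm yields
$$
\|\mathcal R\|\le\max_\lambda\frac1{|\mathrm i\omega-\lambda|}+\sqrt2\sum_\lambda\frac{|\operatorname{Re}\lambda|}{|\mathrm i\omega-\lambda|^2}. \tag{4.4}
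$$

For $x\in X_0$ we have $x>\tau_1$, so $\ell(x)<3x$ by (4.2). The two zeros belonging to $x$ are thus $-\eta\ell(x)/2\pm\mathrm iy$ with $y>0$ and $|y-x|\le\eta\ell(x)/2$. Both satisfy
$$
|\mathrm i\omega-\lambda|\ge\max\{\eta\ell(x)/2,\ |\omega-x|-\eta\ell(x)\}\gtrsim|\omega-x|+\ell(x).
$$
Put $\hat\ell:=\ell(\max\{\omega,\tau_1\})$. By (4.1), $\hat\ell\le|\omega-x|+\ell(x)$, so the first term in (4.4) is $\lesssim1/\hat\ell$.

By (4.2), the intervals $\{s:|s-x|<\ell(x)/6\}$, $x\in X_0$, are disjoint. On the interval of $x$ we have $|\omega-s|+\hat\ell\le2(|\omega-x|+\ell(x))$. The second term in (4.4) is therefore
$$
\lesssim\sum_{x\in X_0}\frac{\ell(x)}{(|\omega-x|+\ell(x))^2}\lesssim\int_{\mathbb R}\frac{ds}{(|\omega-s|+\hat\ell)^2}=\frac2{\hat\ell}.
$$
We conclude that $\sigma_{\min}(\widetilde P(\mathrm i\omega))\gtrsim\omega\hat\ell$.

If $\omega\ge\tau_1/2$, then $\omega\hat\ell\ge p_w(\omega)/(2\Gamma)$ by (2.1), and we are done. If $\omega<\tau_1/2$, then $\omega\hat\ell\ge(w_M\omega^2+w_C\omega)/\Gamma$. In this case the Hermitian part of $\widetilde P(\mathrm i\omega)$ also gives
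$$
\sigma_{\min}(\widetilde P(\mathrm i\omega))\ge\theta_1^2-\omega^2\ge\tfrac34\tau_1^2\ge\tfrac34w_K/\Gamma .
$$
Averaging the two lower bounds completes the proof. ∎

### 4.3. The lower bound

*Proof of the lower bound in Theorem 1.1.* We may assume that $\Gamma_r<\infty$. Take a real $\Gamma>0$ with $\Gamma\ge\Gamma_r$, and let $0<\epsilon<c_1/\Gamma$. Fix a class.

Step 4 is the classical converse of Cauchy interlacing [5]. By Theorem 4.2, the numbers $v_i^2$ are positive. They satisfy
$$
\sum_i\frac{v_i^2}{\tau_i^2-t}=\frac{\prod_j(\theta_j^2-t)}{\prod_i(\tau_i^2-t)} .
$$
Letting $t\to\infty$ gives $\|v\|=1$. Taking $t=\theta_j^2$ shows that the columns of $U$ are orthogonal to $v$. They are eigenvectors of the compression of $T$ to $v^\perp$ for the distinct eigenvalues $\theta_j^2$. Hence $[U\ v]$ is orthogonal and $U^TTU=\Theta^2$. If $m=1$, we take $v=1$ and let $U$ and $\widetilde P$ be empty.

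In the basis $[U\ v]$, the matrix $P_\nu(\mathrm i\omega):=T-\omega^2I+\mathrm i\omega C_\nu$ becomes
$$
\begin{bmatrix}\widetilde P(\mathrm i\omega)&U^TTv\\v^TTU&v^TTv-\omega^2+\mathrm i\nu\omega\end{bmatrix}. \tag{4.5}
$$
Its Hermitian part shows that $\sigma_{\min}(P_\nu(\mathrm i\omega))\ge\max\{\tau_1^2-\omega^2,\ \omega^2-\tau_m^2\}$ for every $\nu$. Since $\epsilon w_K<\tau_1^2$ and $\epsilon w_M<1$, this lower bound exceeds $\epsilon p_w(\omega)$ outside a compact interval in $(0,\infty)$ that does not depend on $\nu$.

On that interval, the inverse of (4.5) converges uniformly to $\operatorname{diag}(\widetilde P(\mathrm i\omega)^{-1},0)$ as $\nu\to\infty$. By Theorem 4.3, for large $\nu$ we have $\sigma_{\min}(P_\nu(\mathrm i\omega))\ge\epsilon p_w(\omega)$ for all $\omega>0$.

The direct sum $C$ of the matrices $C_\nu$ over the $r$ classes has rank at most $2r$ and satisfies $\beta(C)\ge\epsilon$. Letting $\epsilon\uparrow c_1/\Gamma$ and $\Gamma\downarrow\Gamma_r$ gives $\beta_{2r}\ge c_1/\Gamma_r$. ∎

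**Computational cost.** Given the frequencies, $\Gamma_r$ takes $\mathcal O(n^2/r)$ operations to evaluate. For each class, Algorithm 1 solves one diagonally dominant linear system and $m-1$ monotone scalar equations. No optimization is involved.

## 5. Application to damping optimization

In the three examples, $M=I$ and $w=(0,1,0)$, so that $\rho=1$.

**Example 5.1 (A uniform chain).** Let $K=\operatorname{tridiag}(-1,2,-1)$. Then $\omega_{n+1-j}=2\cos\frac{j\pi}{2n+2}$, and
$$
|\omega_{n+1-i}-\omega_{n+1-j}|\asymp|i^2-j^2|/n^2 .
$$
Since $|i^2-j^2|\ge(i-j)^2$, every sum $S_i$ is $\lesssim n^2/r^2$. For $r<n$, the pair $i=1$, $j=r+1$ gives a term of this order. Applying Theorem 1.1 with $r$ and with $\lfloor r/2\rfloor$, we obtain
$$
\beta_r\asymp r^2/n^2\qquad(2\le r<n).
$$
Here the optimum is governed by the clustering of the highest frequencies.

**Example 5.2 (A truncated string).** Let $\omega_j=j$. In a class of length $m$, we have $S_i\le2/r$ for $i<m$, while
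$$
S_m=\frac1r\Big(1+\frac12+\dots+\frac1{m-1}\Big).
$$
Consequently,
$$
\beta_r\asymp\frac r{\log(2n/r)}\qquad(2\le r<n).
$$
The spacing of the frequencies alone would suggest a radius of order $r$. The logarithm is caused by the gap above $\omega_n$. For fixed $\epsilon$ and large $n$, it follows that $r(\epsilon)\asymp\epsilon\log n$.

**Example 5.3 (The doubling of the rank).** Let $N=2^l$ with $l\ge1$. Take the frequencies $1,\dots,N$, together with the pairs $N+2^j$, $N+2^j+1$ for $j=1,\dots,l$. The role of geometric sequences next to a cluster was noted in [10].

In any sum $S_i$, the pairs contribute a bounded amount. Of the frequencies $1,\dots,N$, at most two occur in $S_i$, except in the last sum, to which they contribute less than 1. Hence $\Gamma_1\lesssim1$ and $\beta_2\gtrsim1$. Adding $2\log_2N$ frequencies has removed the logarithmic loss of Example 5.2. In contrast, we claim that
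$$
\beta_1\le(27/\log N)^{1/2},
$$
so $\beta_{2r}$ cannot be replaced by $\beta_r$ in Theorem 1.1.

Suppose that $\epsilon:=\beta(gg^T)>0$. Then every $g_j$ is nonzero. Put $f(\omega):=\sum_jg_j^2\omega/(\omega_j^2-\omega^2)$. The inequalities $\|Y(\mathrm i\omega)g\|^2\le\|Y(\mathrm i\omega)\|\le1/\epsilon$ and the Sherman–Morrison formula give
$$
\sum_j\frac{g_j^2\omega^2}{(\omega_j^2-\omega^2)^2}\le\frac{1+f(\omega)^2}\epsilon .
$$
Letting $\omega\to\omega_j$ shows that $g_j^2\ge\epsilon$. Each $\omega_j$ has a neighbor at distance 1, and $f$ has a zero $\zeta$ between $\omega_j$ and any such neighbor. Taking $\omega=\zeta$ gives $g_j^2\le9(\omega_j-\zeta)^2/\epsilon\le9/\epsilon$.

At the zero $\zeta\in(N-1,N)$, the negative and positive terms of $f$ balance. Hence
$$
\frac\epsilon2\log N\le\sum_{\omega_j<N}\frac{g_j^2\zeta}{\zeta^2-\omega_j^2}=\sum_{\omega_j\ge N}\frac{g_j^2\zeta}{\omega_j^2-\zeta^2}\le\frac9{2\epsilon}\Big(1+2\sum_{j\ge1}2^{-j}\Big)=\frac{27}{2\epsilon},
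$$
which proves the claim.

## 6. Dampers with prescribed positions

We now let only the viscosities vary. Take $M=I$ and
$$
C(\nu)=\sum_{i=1}^d\nu_ie_ie_i^T,\qquad\nu\in[0,1]^d .
$$
Let $K$ be rational, symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. This is a network of unit masses and springs, with grounded dampers on the first $d$ masses.

**Theorem 6.1 (Hardness).** *Fix $w\ne0$ and an integer $p\ge1$. For these networks, with $K$ and $d$ as input, the following assertions hold.*

1. *Given also a rational $\epsilon>0$, it is strongly NP-hard to decide whether $\alpha_\epsilon(P)<0$ for some $\nu\in[0,1]^d$.*
2. *It is NP-hard to approximate $\sup_\nu\beta(C(\nu))$ within the factor $2^{n^p}$.*

*Proof.* In this proof, constants may depend on $w$. We reduce from Monotone 3SAT, which is NP-complete [8]. Each clause has three literals, which are all positive or all negative.

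Let there be $d$ variables and $m$ clauses, numbered $c=1,\dots,m$. Let $s\le1/2$ be the reciprocal of a sufficiently large integer, and put $\gamma:=s^2/m$ and $\kappa:=s\gamma^2/(10m)$. Define
$$
(\Delta_c,b_c):=\begin{cases}(1+c/m,\ \kappa)&\text{if clause }c\text{ is positive},\\(s^2(1+c/m),\ s\kappa)&\text{if clause }c\text{ is negative}.\end{cases}
$$
The numbers $\Delta_c$ lie in $(\gamma,2]$ and differ pairwise by at least $\gamma$. Let $B\in\mathbb R^{m\times d}$ have $B_{ci}=b_c$ if variable $i$ occurs in clause $c$, and $B_{ci}=0$ otherwise. Then $\|B\|\le\sqrt{3m}\,\kappa\le s\gamma^2/5$. The matrix
$$
K:=\begin{bmatrix}I_d&-B^T\\-B&I_m+\operatorname{diag}(\Delta_c)\end{bmatrix}
$$
is of the required type. With $t:=\omega^2-1$, the diagonal entries of $P(\mathrm i\omega)$ are $-t+\mathrm i\omega\nu_i$ and $\Delta_c-t$.

*Frequencies near a clause.* Suppose that $|t-\Delta_c|\le\gamma/2$. Then $t\asymp\Delta_c$ and $1\le\omega\le2$. Let $Q$ be $P(\mathrm i\omega)$ without the row and column of clause $c$. Let $y$ be the deleted column without its diagonal entry, and let $Q_0$ be the diagonal part of $Q$. For every $\nu$,
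$$
\|Q_0^{-1}\|\le2/\gamma,\qquad\|Q^{-1}\|\le4/\gamma,\qquad\|Q^{-1}-Q_0^{-1}\|\le2s,\qquad\|y\|^2\le3\kappa^2 .
$$
In particular, $\|Q^{-1}y\|\le1$. In terms of the Schur complement $\chi:=\Delta_c-t-y^TQ^{-1}y$, block inversion gives
$$
\Big(\frac4\gamma+\frac2{|\chi|}\Big)^{-1}\le\sigma_{\min}(P(\mathrm i\omega))\le|\chi|. \tag{6.1}
$$
Moreover, $\operatorname{Im}\chi$ differs by at most $6s\kappa^2$ from
$$
-\operatorname{Im}(y^TQ_0^{-1}y)=b_c^2\sum_{i\in c}\frac{\omega\nu_i}{t^2+\omega^2\nu_i^2}\asymp\kappa^2H_c,\qquad H_c:=\sum_{i\in c}\frac{\Delta_c\nu_i}{\Delta_c^2+\nu_i^2}. \tag{6.2}
$$

*Satisfiable formulas.* Given a satisfying assignment, take $\nu_i=1$ for true variables and $\nu_i=s^2$ for false ones. Then $H_c\ge2/5$ for every $c$. For small $s$, (6.1) and (6.2) give $\sigma_{\min}(P(\mathrm i\omega))\gtrsim\kappa^2$ near every clause.

At all other $\omega\le2$, every diagonal entry of $P(\mathrm i\omega)$ has modulus at least $\gamma/2$, so $\sigma_{\min}\ge\gamma/4\ge\kappa^2$. For $\omega\ge2$, we have $\sigma_{\min}\ge\omega^2-\|K\|\ge\omega^2/8$. Hence $\beta(C(\nu))\ge a_1\kappa^2$ for a rational constant $a_1>0$.

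*Unsatisfiable formulas.* Given any $\nu$, declare variable $i$ true if $\nu_i\ge s$. Some clause $c$ is violated. If it is positive, its viscosities are all less than $s$. If it is negative, they are all at least $s$. In both cases $H_c\le6s$.

Since $|y^TQ^{-1}y|\le12\kappa^2/\gamma<\gamma/2$, the real part of $\chi$ vanishes at some $t$ with $|t-\Delta_c|\le\gamma/2$. There $|\chi|\lesssim s\kappa^2$ by (6.2). By (6.1), $\beta(C(\nu))\le a_2s\kappa^2$ for a constant $a_2$.

*Conclusion.* For part 1, fix a sufficiently small $s$ with $a_2s<a_1/2$, take $\epsilon=a_1\kappa^2/2$, and apply Lemma 2.1. All numerators and denominators are polynomially bounded. For part 2, take $s$ to be a small constant multiple of $2^{-2n^p}$, which has polynomially many bits. ∎

## 7. Concluding remarks

For a system without internal damping, with freely chosen dampers and perturbations measured in mass-normalized coordinates, the number of dampers needed for robust stability can be read off from the undamped frequencies. The answer is accurate within a factor of two, after changing $\epsilon$ by an absolute factor. The upper bound on the stability radius holds for every choice of positions and viscosities, so it can certify that an optimization as in [9] cannot reach a negative abscissa. We have not tried to optimize the constants.

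Three questions remain open. First, we have estimated when the abscissa can be made negative, but have bounded its optimal value only from below (Remark 3.4). The stiff dampers of Algorithm 1 create slowly decaying real eigenvalues, so the negative abscissa they achieve may be close to zero. Second, for an ill-conditioned $M$ the two bounds of Theorem 1.1 differ by its condition number. Third, substantial internal damping is not covered.
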